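# On Linear-Time Inference With General Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic generating circuit (PGC) of size $m$ on $n$ variables yields any marginal probability in $O(mn)$ arithmetic operations, and in $O(m)$ operations if it is decomposable. Here, we determine how far the linear bound extends without decomposability. In every PGC, a marginal can be computed to within $2^{-\beta}$ in time $O(m+\log\beta)$. If the weights are rational, it can be computed exactly, in time linear in $m$ and the length of the answer. In contrast, exact inference with real weights requires time $\Omega(m\log n)$. This lower bound is unconditional and holds even if every node computes a multilinear polynomial. We also give evidence that $mn$ is the right order for real weights: any polynomial saving in $n$ would yield subquadratic arithmetic circuits for counting closed walks of every fixed length in sparse graphs.

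## 1 INTRODUCTION

A tractable probabilistic model answers marginal queries in polynomial time. Since queries are often repeated many times, the degree of the polynomial matters, and one would like a query to cost no more than a single pass over the model.

*Probabilistic generating circuits* (PGCs) [Zhang et al., 2021] are arithmetic circuits that compute the generating polynomial of a distribution. They allow negative weights and subsume both decomposable probabilistic circuits and determinantal point processes. For a PGC of size $m$ on $n$ variables, the original inference algorithm takes time $O(mn\log n\log\log n)$. Harviainen et al. [2023, Thms 2 and 3] reduced this to $O(mn)$ in general and to $O(m)$ for *decomposable* PGCs.

To our knowledge, $O(mn)$ has remained the best general bound. A PGC can be converted into a circuit that supports one-pass inference [Agarwal and Bläser, 2024, Broadrick et al., 2024], but the conversion multiplies its size by a polynomial in $n$. Interpolation is optimal for extracting homogeneous components from a black box [Spiizer, 2026], but this does not constrain algorithms that inspect the circuit.

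Our first contribution removes decomposability from the linear-time theorem. In any PGC, one evaluation gives a marginal to any prescribed accuracy, and for rational weights it gives the exact value. The argument is short: it combines the nonnegativity of probabilities with the classical device of substituting a large number for an indeterminate.

This leaves exact answers with arbitrary real weights, which occupy most of the paper. We prove that they require time $\Omega(m\log n)$, so our extension cannot cover this case. The difficulty is that an inference algorithm need only be correct when the weights encode a distribution. Such weights satisfy many algebraic identities, which might help the algorithm. We give two ways to limit this help. One yields the unconditional bound, and the other yields reductions indicating that the factor $n$ is essentially optimal.

As in the earlier work, time means the number of arithmetic operations. Remark 2 discusses the lengths of the numbers involved.

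## 2 PRELIMINARIES

This section fixes the terminology and states the results we borrow. Logarithms are to base 2.

### 2.1 REPRESENTATION

The *probability generating polynomial* (PGP) of binary random variables $X_1,\dots,X_n$ is
$$g(z_1,\dots,z_n)=\sum_{S\subseteq\{1,\dots,n\}}\Pr\big(\{i:X_i=1\}=S\big)\prod_{i\in S}z_i .$$

A PGC is a directed acyclic graph with one sink. Each source is a real constant or an indeterminate, and every $z_i$ occurs. Each other node is a product or a real-weighted sum of two children. The *size* is the number of edges. We count the constants among the *weights* and call everything else the *structure*. The weights are *feasible* if the sink computes a PGP. Inference algorithms may assume feasibility.

The *scope* of a node is the set of indices $i$ such that $z_i$ has a path to the node. A PGC is *decomposable* if the children of each product node have disjoint scopes.

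### 2.2 INFERENCE

A *query* is a pair of disjoint sets $A,B\subseteq\{1,\dots,n\}$, and its *marginal* is
$$p=\Pr\big(\{X_i=1\}_{i\in A},\{X_i=0\}_{i\in B}\big).$$
Following Zhang et al. [2021], let $g_{A,B}(t)$ be $g$ with $z_i=t$ for $i\in A$, $z_i=0$ for $i\in B$, and $z_i=1$ otherwise. Then
$$g_{A,B}(t)=\sum_{j=0}^{|A|}p_jt^j, \tag{1}$$
where $p_j$ is the probability that exactly $j$ variables in $A$, and none in $B$, equal 1. In particular, $p=p_{|A|}$.

### 2.3 COMPUTATION

Adding, subtracting, multiplying, dividing, and comparing real numbers take unit time. There is no rounding operation. Once the structure and the query are fixed, an algorithm unfolds into a *computation tree*. Its inputs are the weights, and each step performs an arithmetic operation or branches on a sign. Its depth is at most the running time. Unless stated otherwise, a tree may use arbitrary real constants.

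A *program* is a sequence of arithmetic steps without branching, and its *length* is the number of steps. We use three standard facts; see also Bürgisser et al. [1997].

- **Derivatives** [Baur and Strassen, 1983]. If a polynomial has a division-free program of length $S$, then one of length $O(S)$ computes it together with all its first partial derivatives.
- **Truncation** [Strassen, 1973b]. If a program of length $S$ does not divide by zero at a point $a$, then a division-free program of length $O(d^2S)$ computes the degree-$d$ Taylor polynomials of its outputs at $a$.
- **Bézout's inequality** [Heintz, 1983]. Polynomials of degrees at most $d_1,\dots,d_k$, with each $d_i\ge1$, have at most $d_1\cdots d_k$ isolated common complex zeros.

## 3 FASTER INFERENCE

By Eq. (1), a marginal is a top coefficient, so it dominates $g_{A,B}$ at a large point. This idea underlies Kronecker substitution and the approximate algorithms of Bini et al. [1979]. For a PGP, the error admits a bound that does not depend on the circuit.

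**Lemma 1.** *For $T\ge1$, the number $x(T):=g_{A,B}(T)/T^{|A|}$ satisfies $p\le x(T)\le p+1/T$ and $x(T)\le 1$.*

*Proof.* We have $x(T)=p+\sum_{j<|A|}p_jT^{j-|A|}$, and the $p_j$ are nonnegative with sum at most 1. □

### 3.1 LINEAR-TIME INFERENCE

Computing $x(T)$ takes time $O(m)$, and repeated squaring produces a large $T$ cheaply. It remains to choose $T$.

**Theorem 2.** *Let $p$ be a marginal in any feasible PGC of size $m$, and let $\beta\ge1$ be an integer.*

*(a) An interval of length $2^{-\beta}$ containing $p$ can be computed in time $O(m+\log\beta)$.*

*(b) If $p>0$, a number in $[p,(1+2^{-\beta})p]$ can be computed in time $O(m+\log\beta+\log\log(2/p))$.*

*(c) If the weights are given as fractions of integers, then whether $p=0$ can be decided in time $O(m)$. Moreover, $p$ can be written exactly, as a reduced fraction in binary, in time $O(m+L)$, where $L$ is the length of this output.*

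*Proof.* For (a), compute $T=2^\beta$ and return $[x(T)-1/T,\,x(T)]$.

For (b), start from $T=2^{\beta+1}$. If $x(T)\ge(2^\beta+1)/T$, return $x(T)$. Otherwise square $T$ a total of $m$ times and repeat. On return, Lemma 1 gives $p\ge2^\beta/T$, and hence $x(T)\le(1+2^{-\beta})p$. The test succeeds once $T\ge2^{\beta+1}/p$, which holds after $\lceil\log\log(2/p)\rceil$ squarings. Each round takes time $O(m)$ and performs $m$ squarings, so the bound follows.

For (c), let $D$ be the product of the positive denominators of the weights. Compute $W=D^{2^m}$ by $m$ squarings. By induction, the coefficients at a node of height $h$ are integer multiples of $D^{-2^h}$: a product at most doubles the exponent, and a sum adds at most one to it. Thus $Wp$ is an integer. Let $T=4W^2$ and $x=x(T)$. By Lemma 1, $p=0$ if and only if $x<1/W$.

Write $p=a/b$ in lowest terms, so that $b\le W$. Since $|x-p|<1/(2b^2)$, Legendre's theorem says that $p$ is a convergent of the continued fraction of $x$ [Hardy and Wright, 1979, Thm 184]. Generate the convergents in order, and stop at the first one within $1/T$ of $x$. Its denominator is at most $b$, and it is within $2/T<1/W^2$ of $p$. Therefore it equals $p$.

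A partial quotient $c$ is found by doubling and binary search in time $O(\log(c+2))$. Up to $p$ there are $O(1+\log b)$ partial quotients. The first is 0 or 1, and the others have product at most $b$. Hence generating the convergents takes time $O(L)$, as does extracting the bits of $a$ and $b$. □

**Remark 1.** *Part (a) works with any method of evaluating $g$. For example, determinants may be evaluated by elimination, without the scope-disjointness required by Harviainen et al. [2023, Thm 4].*

**Remark 2.** *Suppose that, after the substitution, each node has degree at most $d$ in $t$ and coefficients that are $h$-bit integers over a common $h$-bit denominator. Interpolation makes up to $n+1$ evaluations on numbers of $O(h+d\log n)$ bits. For additive error $n^{-O(1)}$, part (a) makes one evaluation within the same length bound. In part (c) the numbers can be much longer, and we claim no saving in bit operations.*

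### 3.2 INFERENCE WITH FEW SHARED INDETERMINATES

For exact answers with real weights, the two algorithms of Harviainen et al. [2023, Thms 2 and 3] can be combined.

**Definition 1.** A set $\Gamma$ is an *overlap set* of a PGC if, at every product node, the intersection of the children's scopes is contained in $\Gamma$.

**Theorem 3.** *Given an overlap set $\Gamma$, any marginal can be computed exactly in time $O(m(1+|A\cap\Gamma|))$.*

*Proof.* Let $A'=A\setminus\Gamma$ and $\kappa=|A\cap\Gamma|$. In the substitution defining $g_{A,B}$, use a new indeterminate $y$ in place of $t$ for $i\in A'$. The coefficient of $y^{|A'|}$ is a polynomial $f(t)$ of degree at most $\kappa$, and its coefficient of $t^\kappa$ is $p$. Hence
$$p=\sum_{j=0}^{\kappa}\frac{(-1)^{\kappa-j}f(j)}{j!\,(\kappa-j)!}.$$

To find $f(j)$, set $t=j$ and store at each node a pair $(c,d)$ such that the node computes $cy^d$ plus lower terms; $c$ may be zero. A product multiplies the $c$'s and adds the $d$'s. A sum keeps the larger $d$ and adds the weighted $c$'s that attain it. The children of a product share no index of $A'$, so by induction $d$ is at most the number of indices of $A'$ in the scope. At the sink, $f(j)=c$ if $d=|A'|$, and $f(j)=0$ otherwise. □

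## 4 LIMITS OF EXACT INFERENCE

We now show that exact inference with real weights is harder than evaluation. We encode the trace of a triangular matrix as a marginal. Differentiating an exact algorithm then reveals the whole matrices from which the triangular one was built, and we show that these are costly to compute.

### 4.1 CIRCUITS FOR TRACES

Let $2\le r\le n$. Consider a *linear circuit* of size $M$: it consists of sum nodes and zero constants, and it maps $v\in\mathbb R^r$ to $U_1v,\dots,U_qv$. The $r\times r$ matrices $U_l$ are polynomial in its weights $w$. For further $r\times r$ matrices $Y_0,\dots,Y_q$, put
$$C=Y_0+\sum_{l=1}^qY_lU_l. \tag{2}$$

For $1\le i,j\le r$, let $u_i=z_1\cdots z_i$ and $v_j=z_{j+1}\cdots z_r$, with $v_r=1$. The *trace PGC* feeds $v$ to the linear circuit, forms $Cv=Y_0v+\sum_lY_l(U_lv)$ with sum nodes, and outputs
$$g=\Big(\gamma+\sum_{i=1}^ru_i\,(Cv)_i\Big)z_{r+1}\cdots z_n,\qquad \gamma=1-\sum_{i,j}C_{ij}.$$
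Its size is $m=O(M+qr^2+n)$, and $\{1,\dots,r\}$ is an overlap set. The query is always $A=\{1,\dots,r\}$, $B=\emptyset$.

We let $w=w(x)$ be a real-analytic function of an unconstrained real vector $x$. A *parameter point* is a tuple $(x,Y_1,\dots,Y_q,C)$ with $C$ upper triangular. It determines $Y_0$ by Eq. (2), and thereby all the weights. The parameter points form a Euclidean space.

The monomial $u_iv_j$ is multilinear exactly when $i\le j$, and it equals $z_1\cdots z_r$ exactly when $i=j$. So at any parameter point, every node computes a multilinear polynomial. Suppose further that the entries of $C$ on and above the diagonal are positive with sum below 1. On this nonempty open set, the weights are feasible and the marginal is $\operatorname{tr}C$.

**Lemma 4.** *Suppose a computation tree of depth $s$ outputs $\operatorname{tr}C$ on a set of parameter points of positive measure. Then a division-free program of length $O(s+m)$, with inputs $w,Y_0,\dots,Y_q$, computes a polynomial $Q$ and matrices $H_0,\dots,H_q$ with the following properties. At almost every parameter point, $Q\ne0$. At every parameter point with $Q\neq0$, the matrix $H_0$ is upper triangular and invertible, and*
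$$H_l=U_lH_0\qquad(l=1,\dots,q). \tag{3}$$

*Proof.* The tree has finitely many paths, so one of them is followed, with the correct output, on a set of positive measure. Take the arithmetic steps of this path. Precede them by computing $\gamma$, which takes $O(m)$ steps by applying $C$ to the all-ones vector. Keep numerators and denominators separately. This gives polynomials $P,Q$ in $w,Y_0,\dots,Y_q$, computed without division in $O(s+m)$ steps, such that $Q\ne0$ and $P=Q\operatorname{tr}C$ on that set.

A real-analytic function on a Euclidean space vanishes either everywhere or only on a null set. Thus $P=Q\operatorname{tr}C$ at all parameter points, and $Q\ne0$ at almost all. Define
$$(H_l)_{ji}=Q\frac{\partial P}{\partial(Y_l)_{ij}}-P\frac{\partial Q}{\partial(Y_l)_{ij}}.$$
By the Baur–Strassen theorem, these take $O(s+m)$ steps in total. The derivative of $P/Q$ when each $Y_l$ moves in a direction $E_l$ is $Q^{-2}\sum_l\operatorname{tr}(E_lH_l)$.

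Fix a parameter point with $Q\ne0$. First move $Y_0$ alone, in an upper triangular direction $E$. Then $C$ stays upper triangular, so $\operatorname{tr}(EH_0)=Q^2\operatorname{tr}E$. As $E$ is arbitrary, $H_0$ is upper triangular with all diagonal entries equal to $Q^2$.

Next move $Y_l$ in any direction $E$, and $Y_0$ in the direction $-EU_l$. Then $C$ does not change, so $\operatorname{tr}(EH_l)=\operatorname{tr}(EU_lH_0)$. This holds for all $E$, which proves Eq. (3). □

### 4.2 EXACT INFERENCE IS SUPERLINEAR

We use the degree method of Strassen [1973a], which bounds the length of a program by counting solutions of equations. For this we need a small linear circuit that represents one matrix in very many ways.

Let $N=r(r-1)/2$. The matrices $e_je_i^\top-e_ie_j^\top$ with $i<j$ form an orthonormal basis $\mathcal B$ of the skew-symmetric matrices under $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/2$. For $J\in\mathcal B$, the matrix $\exp(\theta J)$ rotates two coordinates. It is applied by two sum nodes with weights $\cos\theta$ and $\pm\sin\theta$.

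**Lemma 5.** *There are $J_1,\dots,J_N\in\mathcal B$ and $R\in SO(r)$ such that the map*
$$U(\theta)=\exp(\theta_1J_1)\cdots\exp(\theta_NJ_N)$$
*takes the value $R$, with invertible differential, at $K$ points of $[0,2\pi)^N$, where $\log K\ge\frac14r^2\log r-O(r^2)$.*

*Proof.* Give $SO(r)$ the invariant metric induced by the inner product above. Let $V_a$ be the product of the first $a-1$ factors. Then $(\partial U/\partial\theta_a)U^{-1}=V_aJ_aV_a^{-1}=:F_a$. The Jacobian $D(\theta)$ of $U$ is the volume spanned by the unit vectors $F_1,\dots,F_N$, so $0\le D\le1$.

Fix $\theta$, and draw the $J_a$ independently and uniformly from $\mathcal B$. Conjugation by $V_a$ is an isometry. So, given $J_1,\dots,J_{a-1}$, the vector $F_a$ is uniform on an orthonormal basis. If $F_1,\dots,F_{a-1}$ are linearly independent, its expected squared distance from their span is therefore $(N-a+1)/N$. Since $D^2$ is the product of these squared distances,
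$$\mathbb E\,D\ge\mathbb E\,D^2=N!/N^N\ge e^{-N}.$$
Hence some choice of the $J_a$ satisfies $\int_{[0,2\pi)^N}D\,d\theta\ge(2\pi/e)^N\ge1$.

By the area formula, this integral equals the integral over $R\in SO(r)$ of the number of preimages of $R$ with $D>0$. So some $R$ has at least $1/\operatorname{vol}SO(r)$ such preimages. Taking the last column is a Riemannian submersion of $SO(j)$ onto the unit sphere in $\mathbb R^j$, with fibers isometric to $SO(j-1)$. Thus
$$\operatorname{vol}SO(r)=\prod_{j=2}^r\frac{2\pi^{j/2}}{\Gamma(j/2)},$$
where $\Gamma(\cdot)$ is the gamma function. By Stirling's formula, the logarithm of this product is $-\frac14r^2\log r+O(r^2)$. □

**Theorem 6.** *There is a constant $c_0$ such that, whenever $c_0\le r\le n$ and $m\ge c_0(n+r^2)$, the following holds. Some PGC structure of size at most $m$ on $n$ variables, with an overlap set of size $r$, has a query for which every exact computation tree has depth $\Omega(m\log r)$. This holds even for feasible weights at which every node computes a multilinear polynomial.*

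*In particular, taking $r=\lfloor\sqrt n\rfloor$, exact inference requires time $\Omega(m\log n)$ for all $m\ge2c_0n$.*

*Proof.* Take the trace PGC with $U_l=U(\theta^{(l)})$ from Lemma 5, where $x=(\theta^{(1)},\dots,\theta^{(q)})$. Its size is $O(qr^2+n)$, so we can choose $q\ge8$ with $qr^2=\Theta(m)$ and size at most $m$. Apply Lemma 4 to an exact tree of depth $s$, obtaining a program of length $S=O(s+m)$. We construct a polynomial system with many isolated solutions.

*The solutions.* By the inverse function theorem, $U$ has $K$ smooth local inverses on a neighborhood $\mathcal O$ of $R$, with values distinct modulo $2\pi$. Choose one of them for each $l$. Each of these $K^q$ choices maps the tuples $(R_1,\dots,R_q,Y_1,\dots,Y_q,C)$, with $R_l\in\mathcal O$, diffeomorphically onto an open set of parameter points. Since $Q$ vanishes only on a null set, some tuple gives $Q\ne0$ under all $K^q$ choices.

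Fix this tuple. The resulting $K^q$ parameter points all have $U_l=R_l$, and so they share the matrix $Y_0=C-\sum_lY_lR_l$.

*The system.* Treat $Y_0,\dots,Y_q$ as constants. Replace each of the $qN$ cosine–sine pairs by complex unknowns $(c,\sigma)$, and impose:

1. $c^2+\sigma^2=1$ for each pair;
2. the $N$ entries of $Y_0+\sum_lY_lU_l$ below the diagonal vanish;
3. $H_l=R_lH_0$ for $l=1,\dots,q$.

By Eq. (3), our $K^q$ points are distinct solutions.

*Isolation.* It suffices to show that the Jacobian matrix of the system has full column rank at each of these points. The matrix is real, so consider a real vector in its kernel. By the first group of equations, this vector is the velocity of the pairs $(c,\sigma)$ along a line of angles $\theta+\tau\dot\theta$. Dots denote derivatives at $\tau=0$. By the second group, $\dot C:=\sum_lY_l\dot U_l$ is upper triangular.

Hence $(\theta+\tau\dot\theta,Y_1,\dots,Y_q,C+\tau\dot C)$ is a curve of parameter points. Along it $\dot Y_0=0$, so the inputs of the program move with exactly our kernel vector as their velocity. Differentiating Eq. (3) along the curve gives
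$$\dot H_l=\dot U_lH_0+R_l\dot H_0.$$
The third group gives $\dot H_l=R_l\dot H_0$. Since $H_0$ is invertible, $\dot U_l=0$ for all $l$. The differential of $U$ is invertible at each $\theta^{(l)}$, so $\dot\theta=0$, as required.

*The count.* Add one unknown and one equation of degree at most 2 for each step of the program. The new unknowns are polynomial functions of the old ones, so the solutions remain isolated. The third group is now linear, and the second has degree at most $N$. Bézout's inequality yields
$$K^q\le2^{S+qN}N^N.$$
Since $N\log N\le r^2\log r\le\frac18qr^2\log r$, Lemma 5 gives $S\ge\frac18qr^2\log r-O(qr^2)$. For $c_0$ large enough, it follows that $s=\Omega(m\log r)$. □

Together with Theorem 3, this determines how much overlap is compatible with exact linear-time inference.

**Corollary 7.** *For PGCs supplied with an overlap set of size at most $\kappa(n)$, exact inference with real weights is possible in time $O(m)$ if and only if $\kappa$ is bounded.*

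*Proof.* Apply Theorem 3, or Theorem 6 with $r=\min\{\kappa(n),\lfloor\sqrt n\rfloor\}$. □

The term $\log\beta$ in Theorem 2(a) is also necessary, as long as $\log\beta\le m\log n$. Here the constants must be restricted, since otherwise $2^\beta$ could be built into the tree.

**Corollary 8.** *For the structure and query of Theorem 6, suppose a tree of depth $s$ uses only the constants 0 and 1 and has error at most $2^{-\beta}$ for all feasible weights. Then $s+m=\Omega(\min\{\log\beta,\,m\log r\})$.*

*Proof.* Let $s'=s+m$. Write each angle as $2\arctan\tau$, and use $\tau$ as the coordinate instead. The weights and $\operatorname{tr}C$ are then obtained from the parameter point by an arithmetic circuit of depth $O(m)$ with constants 0 and 1. So each tested value in the tree, and the error at each leaf, is a quotient of polynomials of degree $2^{O(s')}$.

Multiply together those numerators that are not identically zero. The product has degree at most some $\Delta=2^{O(s')}$. It is therefore nonzero at a point $\xi$ whose coordinates have the form $j/((\Delta+1)r^2)$ with $1\le j\le\Delta+1$. The weights at $\xi$ are feasible, and all nearby parameter points follow the same path.

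If the error on this path is identically zero, the tree is exact on an open set. This is all that the proof of Theorem 6 uses, so $s=\Omega(m\log r)$. Otherwise the error at $\xi$ is a nonzero rational, computed in depth $O(s')$ from fractions of $O(s')$ bits. It thus has $2^{O(s')}$ bits, which forces $\beta\le2^{O(s')}$. □

### 4.3 EVIDENCE FOR A POLYNOMIAL OVERHEAD

Lemma 4 does not yet give an algorithm for the matrices $U_l$, because its input $Y_0$ depends on them. We break this circularity by holding a few of the matrices fixed and using them to correct the errors in the others. The correct $Y_0$ can then be built one degree at a time, in the manner of power series lifting in polynomial factorization [Kaltofen, 1989].

**Lemma 9.** *Let $x=(x_1,\dots,x_q)$, and suppose $w(x)$ has a division-free program of length $O(M)$. Suppose each $U_l$ depends only on the vector $x_l$ and has degree at most $d\ge1$ in it. If the trace PGC with $n=r$ has an exact tree of depth $s$, then a division-free program of length $O(d^3(s+M+qr^4))$ computes $U_l(x_l)$ for all but at most $r^2$ fixed indices $l$.*

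*Proof.* Apply Lemma 4, and fix a parameter point $(x^*,Y_1,\dots,Y_q,C)$ with $Q\ne0$. Let $Z(x)=\sum_lY_lU_l(x_l)$ and $Z^*=Z(x^*)$.

For an arbitrary matrix $Z$, define $\hat U_l(x,Z)$ as $H_lH_0^{-1}$ evaluated at $w(x)$ and $Y_0=C-Z$. By Eq. (3), $\hat U_l(x,Z(x))=U_l(x_l)$ near $x^*$. Elimination without pivoting computes all $\hat U_l$ in $O(s+M+qr^3)$ steps. It does not divide by zero at $(x^*,Z^*)$, where $H_0$ is triangular and invertible.

The $Z$-derivatives at $(x^*,Z^*)$ of the $qr^2$ entries of the $\hat U_l$ are linear forms on a space of dimension $r^2$. Choose at most $r^2$ *reference entries* whose derivatives span all these forms. For every $l$ that owns a reference entry, freeze $x_l=x_l^*$. The true values of the reference entries are now constants, so we can compute their errors.

From each entry of each $\hat U_l$, subtract a fixed linear combination of these errors that cancels its $Z$-derivative. This takes $O(qr^4)$ steps and gives matrices $\tilde U_l$ with
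$$\tilde U_l(x,Z(x))=U_l(x_l),\qquad\partial_Z\tilde U_l(x^*,Z^*)=0. \tag{4}$$

Work in the ring of power series in the unfrozen coordinates of $x-x^*$, and let $I$ be the ideal they generate. Suppose $Z\equiv Z(x)$ modulo $I^j$, with $j\ge1$. Expand $\tilde U_l(x,Z)$ in powers of $Z-Z(x)$. By Eq. (4), the constant term is $U_l$ and the linear term has coefficients in $I$. The higher terms lie in $I^{2j}$. Hence $\tilde U_l(x,Z)\equiv U_l$ modulo $I^{j+1}$.

Now iterate
$$Z_1=Z^*,\qquad Z_{j+1}=\sum_lY_l\tilde U_l(x,Z_j).$$
By induction, $Z_j\equiv Z(x)$ modulo $I^j$. So for each unfrozen $l$, the degree-$d$ Taylor polynomial of $\tilde U_l(x,Z_d)$ is $U_l$. The iteration has length $O(d(s+M+qr^4))$ and does not divide by zero at $x^*$. Truncation completes the proof. □

We apply the lemma to two problems. One is to compute $\operatorname{tr}X^k$ for a sparse matrix $X$, that is, to count weighted closed walks. The other is the partition function of $k\ge3$ variables with $r$ states each and one factor for each triple:
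$$\Phi_{k,r}=\sum_{i_1,\dots,i_k=1}^r\ \prod_{T=\{a<b<c\}}x_T(i_a,i_b,i_c).$$

**Theorem 10.** *Consider exact inference with real weights in general PGCs. The implied constants in the conclusions below may depend on $k$.*

*(a) Suppose it takes time $O(mn^{1-\delta})$ for some $0<\delta\le1$. Then, for every $k$ and every square matrix $X$ with $e$ indeterminate entries and zeros elsewhere, $\operatorname{tr}X^k$ has a division-free program of length $O(e^{2-\delta/4})$.*

*(b) Suppose it takes time $O(mn^\alpha)$ for every $\alpha>0$. Then, for every $k$, the polynomial $\Phi_{k,r}$ has a division-free program of length $O(r^7)$.*

*Proof.* For (a), discard unused indices, so that $X$ has at most $2e$ rows. Let $r=1+\lfloor e^{1/4}\rfloor$. Split the indices into $q=O(e/r)$ groups of size $r$, padding with zeros. Give group $l$ its own copy $x_l$ of the entries of $X$, and let $U_l$ be the principal submatrix of the $k$th power of this copy on the group.

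The vectors $U_lv$ have a linear circuit of size $M=O(qe)=O(e^2/r)$. By assumption, the trace PGC with $n=r$ has an exact tree of depth $O(e^2r^{-\delta})$. Lemma 9 gives all but $r^2$ of the matrices in $O(e^2r^{-\delta}+er^3)$ steps. Each remaining matrix is computed column by column in $O(er)$ steps. Finally, identify the copies and add the traces. The total is $O(e^{2-\delta/4}+e^{7/4})=O(e^{2-\delta/4})$.

For (b), introduce two vectors $y_{T,a}$ and $y'_{T,a}$ of $r$ indeterminates for each of the $h=3\binom k3$ pairs $(T,a)$ with $a\in T$. Let
$$F=\prod_{T=\{a<b<c\}}\Big(\sum_{i,j,\ell}x_T(i,j,\ell)\,y_{T,a}(i)\,y_{T,b}(j)\,y_{T,c}(\ell)\Big)\ \prod_{a=1}^k\Big(\sum_i\prod_{T\ni a}y'_{T,a}(i)\Big).$$
This polynomial has degree $O(1)$, has a division-free program of length $O(r^3)$, and is linear in each of the $2h$ vectors. To *contract* a pair $(y,y')$ is to write the polynomial as $y^\top Uy'$ and replace it by $\operatorname{tr}U$. Contracting all $h$ pairs turns $F$ into $\Phi_{k,r}$.

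Start with $hr^2+1$ copies of $F$ on disjoint variables. Suppose the current copies $y_l^\top U_l(x_l)y'_l$ have a joint division-free program of length at most $S$, where $S\ge r^6$ and $x_l$ collects the other variables of copy $l$. Differentiate their sum with respect to the $y_l$, and set $y_l=0$ and $y'_l=v$. This gives all $U_lv$ in $O(S)$ steps.

Replace each intermediate value by its parts of degree 0 and 1 in $v$. The degree-1 part of a product is a sum of two degree-1 parts, weighted by degree-0 parts. So the degree-1 parts form a linear circuit of size $O(S)$, whose weights are computed from $x$ in $O(S)$ steps. Since $qr^4=O(r^6)$, Lemma 9 contracts the pair in all but $r^2$ copies, with a program of length $O(Sr^\alpha)$.

Initially $S=O(r^6)$. After $h$ rounds at least one copy survives, and with $\alpha=1/h$ the length is $O(r^7)$. □

If a graph has $k$ layers joined cyclically, then $\operatorname{tr}X^k$ is $k$ times the number of its directed $k$-cycles. The *$k$-cycle hypothesis* asserts that no exponent below 2 in the number of edges suffices to detect such cycles for all $k$ [Ancona et al., 2019]. Under the arithmetic-circuit version of this hypothesis, part (a) shows that the exponent of $n$ in the bound $O(mn)$ is optimal.

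**Remark 3.** *Part (b) applies also to the Nisan–Wigderson polynomials $\sum_f\prod_{i=1}^dx_{i,f(a_i)}$, where $f$ ranges over the polynomials over $\mathbb F_r$ with a given degree bound below $d$. These arise from $\Phi_{k,r}$ with $k=O(d^2)$, since each step of Horner's rule relates three field elements. A recent preprint [arXiv:2612.29936] reports circuit lower bounds of the form $r^{\Omega(\sqrt d)}$ for such polynomials. Any bound of this form, over the reals and for arbitrarily large fixed $d$, rules out exact inference in time $O(mn^{\alpha})$ for some $\alpha>0$. We have not verified that work, and none of our theorems depends on it.*

## 5 CONCLUDING REMARKS

We showed that linear-time inference in PGCs does not require decomposability if the weights are rational or if an arbitrarily small error is allowed. In the rational case, the only additional cost is the length of the answer.

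For exact answers with real weights, some structural restriction is necessary. Multilinearity of every node does not suffice, and neither does any unbounded limit on the number of shared indeterminates.

Two questions remain open. Our unconditional lower bound is $\Omega(m\log n)$, and we match the exponents of the upper bound $O(mn)$ only conditionally. It is also open whether the factor $n$ can be saved in the bit complexity of exact inference with rational weights.

## References

Sanyam Agarwal and Markus Bläser. Probabilistic generating circuits – demystified. In *ICML*, 2024.

Bertie Ancona, Monika Henzinger, Liam Roditty, Virginia Vassilevska Williams, and Nicole Wein. Algorithms and hardness for diameter in dynamic graphs. In *ICALP*, 2019.

Walter Baur and Volker Strassen. The complexity of partial derivatives. *Theor. Comput. Sci.*, 22:317–330, 1983.

Dario Bini, Milvio Capovani, Francesco Romani, and Grazia Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Inf. Process. Lett.*, 8(5):234–235, 1979.

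Oliver Broadrick, Honghua Zhang, and Guy Van den Broeck. Polynomial semantics of tractable probabilistic circuits. In *UAI*, 2024.

Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

*General arithmetic circuit lower bounds for the Nisan–Wigderson polynomial*. Preprint, arXiv:2612.29936, 2026.

G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, fifth edition, 1979.

Juha Harviainen, Vaidyanathan Peruvemba Ramaswamy, and Mikko Koivisto. On inference and learning with probabilistic generating circuits. In *UAI*, PMLR 216, 2023.

Joos Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theor. Comput. Sci.*, 24:239–277, 1983.

Erich Kaltofen. Factorization of polynomials given by straight-line programs. In *Randomness and Computation*, pages 375–412. JAI Press, 1989.

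Yuval Spiizer. Partial homogenization and the structure of optimal algebraic algorithms. Preprint, arXiv:2611.23622, 2026.

Volker Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.*, 20:238–251, 1973a.

Volker Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264:184–202, 1973b.

Honghua Zhang, Brendan Juba, and Guy Van den Broeck. Probabilistic generating circuits. In *ICML*, PMLR 139, pages 12447–12457, 2021.
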